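\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Eb}{\mathsf{E}}
\newcommand{\PD}{\mathsf{PD}}
\newcommand{\LPFA}{\mathsf{LPFA}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\class}{\mathbb{C}}
\newcommand{\Ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Maximin Detection of a Signal of Geometric Duration:\\
A Corrected Theorem with an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper concerns sequential detection of a change within a window of
$\mathrm{Geom}(\varrho)$ length, when the conditional probability of a false
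alarm in any $m$ consecutive steps must not exceed $\alpha$. Tartakovsky,
Berenkov, Kolessa, and Nikiforov state that a CUSUM rule with likelihood ratios
multiplied by $1-\varrho$ maximizes the worst-case detection probability. As
printed, their theorem has a one-line proof, because no model satisfies its
hypotheses. We show that without the impossible hypothesis the assertion is
false, already for a shift in a Gaussian mean. We then solve the same
optimization problem for all $\varrho$, $m$, $\alpha$ and every continuously
distributed likelihood ratio. The correct multiplier is
$(1-\varrho)(1-\alpha)^{1/m}$. The proof integrates the one-step equation for
the CUSUM delay to obtain a supermartingale. It uses neither optimal stopping
theory nor any earlier optimality theorem, and it also yields, in a few lines,
the result of Poor on which the original argument relies.
\end{abstract}

\section{Introduction}\label{sec:intro}

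\IEEEPARstart{I}{n} surveillance and integrity monitoring, an alarm is useful
only if it comes while the signal is still present. It is then natural to
maximize the probability of a timely alarm while bounding the probability of a
false alarm in every window of a given length. Tartakovsky, Berenkov, Kolessa,
and Nikiforov \cite{TBKN} study this problem for a geometrically distributed
signal duration. Their main result, \cite[Theorem~1]{TBKN}, asserts that a
modified Cumulative Sum (CUSUM) rule is exactly optimal.

Related exact results constrain the average run length (ARL) to false alarm.
Moustakides \cite{Mou86} proved that CUSUM minimizes Lorden's worst-case delay
\cite{Lorden} by reducing the problem to optimal stopping, and Ritov
\cite{Ritov} gave a game-theoretic proof. Poor \cite{Poor} treated exponential
delay penalties and introduced the modified CUSUM statistic. For detection
windows of fixed length, see \cite{Mou14,TH}. The ARL and local false alarm
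constraints are compared in \cite{SST}. The argument of \cite{TBKN}, the only
one known to us for that theorem, combines such a comparison with Poor's
theorem.

In this paper, we give a direct argument, and it shows that the statement has
to be changed. Read literally, \cite[Theorem~1]{TBKN} is vacuous. In its
intended form it is false, so we do not prove that form. We prove instead that a
CUSUM rule with a different multiplier is exactly optimal, for the same
criterion, in the same class, and over the whole range of parameters. Its
thresholds increase to a finite limit, and in the Gaussian model they can be
taken constant. The proof is self-contained. It needs no Lagrangian
reformulation, no auxiliary optimal stopping or Bayes problem, and no comparison
between false alarm classes.

Section~\ref{sec:model} sets out the model and the criterion.
Section~\ref{sec:rule} presents the optimal procedure.
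Section~\ref{sec:old} determines when the procedure of \cite{TBKN} is optimal,
and Section~\ref{sec:concl} sums up. The theorems are proved in the Appendix.

\section{The Model and the Optimality Criterion}\label{sec:model}

Let $Y_1,Y_2,\dots$ be independent observations, and let
$\Fc_n=\sigma(Y_1,\dots,Y_n)$. Under $\Pb_\infty$ all observations have density
$g$. Under $\Pb_\nu$, $\nu=0,1,\dots$, the first $\nu$ have density $g$ and the
others have density $f$. Write $\Lambda_n=f(Y_n)/g(Y_n)$, with
$\Lambda_n=\infty$ if $g(Y_n)=0$. A detection procedure is a stopping time $T$
with values in $\{1,2,\dots,\infty\}$.

The change has to be detected within $M$ steps, where $M$ is unobserved and
\[
\Pr(M=i)=\varrho q^{i-1},\quad i\ge1,\qquad q=1-\varrho\in(0,1).
\]
The event $\{T\le\nu+i\}$ does not involve the observations after time $\nu+i$.
It therefore makes no difference whether the signal disappears at the end of the
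window or persists, and the measures $\Pb_\nu$ cover both cases.

The worst-case probability of detection and the local probability of false alarm
are
\begin{align*}
\PD(T)&=\inf_{\nu\ge0}\ \essinf_{\{T>\nu\}}\
 \sum_{i\ge1}\varrho q^{i-1}\Pb_\nu(T\le\nu+i\mid\Fc_\nu),\\
\LPFA_m(T)&=\sup_{\ell\ge0}\Pb_\infty(T\le\ell+m\mid T>\ell).
\end{align*}
The problem posed in \cite{TBKN} is, for given $m\ge1$ and $0<\alpha<1$, to
\begin{equation}\label{problem}
\text{maximize }\PD(T)\text{ over }\class(m,\alpha)=\{T:\LPFA_m(T)\le\alpha\}.
\end{equation}

It is convenient to work with the discounted delay
\begin{equation}\label{delay}
r_n=\Eb_n\Big[\sum_{k\ge0}q^k\Ind{T>n+k}\,\Big|\,\Fc_n\Big],
\qquad J(T)=\sup_{n\ge0}\esssup r_n .
\end{equation}
We take $r_n$ to be the function of $Y_1,\dots,Y_n$ obtained by integrating out
the later observations against $f$. It vanishes on $\{T\le n\}$. On $\{T>\nu\}$,
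the sum in the definition of $\PD$ equals
$\Eb_\nu[q^{T-\nu-1}\mid\Fc_\nu]=(1-\varrho r_\nu)/q$. Hence
\begin{equation}\label{PDJ}
\PD(T)=\frac{1-\varrho J(T)}{q},
\end{equation}
and maximizing $\PD$ is the same as minimizing $J$.

\section{The Optimal Detection Procedure}\label{sec:rule}

Put $\beta=(1-\alpha)^{1/m}$. Define a statistic and, for $B>0$, a stopping time
by
\begin{equation}\label{W}
W_0=0,\qquad W_n=\beta q\max\{1,W_{n-1}\}\Lambda_n,\qquad
\tau_B=\inf\{n\ge1:W_n\ge B\}.
\end{equation}
Starting from $W_0=1$ would give the same $W_1,W_2,\dots$. Define also
\begin{equation}\label{Tstar}
T^*=\inf\{n\ge1:W_n\ge B_n\},
\end{equation}
where the constants $B_1,B_2,\dots$ are chosen one after another, $B_n$ being
the smallest solution of
\begin{equation}\label{Bn}
\Pb_\infty(W_n<B_n\mid T^*>n-1)=\beta .
\end{equation}

\begin{theorem}\label{th:main}
Let $0<\varrho<1$, $m\ge1$, $0<\alpha<1$, and let $\Lambda_1$ have a continuous
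distribution under $\Pb_\infty$. Then the thresholds $B_n$ exist, are
nondecreasing, and have a limit $B\in(0,\infty)$. Moreover,
$\LPFA_m(T^*)=\alpha$ and
\[
\PD(T^*)=\PD(\tau_B)=\sup_{T\in\class(m,\alpha)}\PD(T).
\]
\end{theorem}

So the constant-threshold rule $\tau_B$ is also optimal whenever it belongs to
$\class(m,\alpha)$. The following condition guarantees this.

\begin{corollary}\label{cor}
Suppose that $\log\Lambda_1$ has a positive log-concave density under
$\Pb_\infty$, as it does for a shift in a Gaussian mean. Then the limiting
threshold $B$ satisfies $\LPFA_m(\tau_B)=\alpha$, and $\tau_B$ solves
\eqref{problem}.
\end{corollary}

\begin{remark}
The only property of $T\in\class(m,\alpha)$ that the proof uses is
\begin{equation}\label{tail}
\Pb_\infty(T>jm)\ge(1-\alpha)^j=\beta^{jm},\qquad j\ge0,
\end{equation}
which follows by conditioning on successive blocks of length $m$. We show that
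any procedure better than $\tau_B$ has $\Eb_\infty\beta^{-T}<\infty$, which is
incompatible with \eqref{tail}. The extra factor $\beta$ in \eqref{W} offsets
the weight $\beta^{-n}$ in this argument.
\end{remark}

\begin{remark}
Several ingredients are borrowed. The statistic \eqref{W} is Poor's \cite{Poor}
with another multiplier. Thresholds giving a constant false alarm rate were
proposed by Margavio et al.\ \cite{MCWD}. Quasi-stationary laws were used in
change detection by Pollak \cite{Pollak}, and monotone schemes like that of
Lemma~\ref{lem:qsd} occur in the study of particle systems with selection
\cite{DR}. Corollary~\ref{cor} uses a total positivity argument in the manner of
Karlin \cite{Karlin}. In Lemma~\ref{lem:key}, the worst-case delay enters
through the weight $(1-W_n)^+$, as in \cite{Mou86}. Tracking a competitor's
remaining delay, and integrating a performance function to obtain a potential,
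have analogues in contract and auction theory \cite{SS,Myerson}. We know of no
earlier source for Lemma~\ref{lem:key} or for the multiplier $\beta q$.
\end{remark}

\section{The Procedure with Multiplier $1-\varrho$}\label{sec:old}

The procedure of \cite{TBKN} is
\[
V_0=1,\qquad V_n=q\max\{1,V_{n-1}\}\Lambda_n,\qquad
T_\varrho(A)=\inf\{n\ge1:V_n\ge A\},
\]
which is the rule \eqref{W} with $\beta$ replaced by $1$. Theorem~1 of
\cite{TBKN} states that $T_\varrho(A)$ solves \eqref{problem} if
$\LPFA_m(T_\varrho(A))=\alpha$, the $\Pb_\infty$-distribution of $\Lambda_1$ is
continuous, and
\begin{equation}\label{void}
\Pb_\infty\{\Lambda_1>1/q\}=1 .
\end{equation}
This holds vacuously: \eqref{void} gives $\Eb_\infty\Lambda_1>1$, whereas
$\Eb_\infty\Lambda_1=\int_{\{g>0\}}f\le1$.

Since \cite{TBKN} applies the theorem to the Gaussian model, the probability in
\eqref{void} is presumably meant only to be positive. The next theorem refutes
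that reading, and any other that includes the Gaussian model.

\begin{theorem}\label{th:false}
Let the $\Pb_\infty$-distribution of $\Lambda_1$ be continuous and give positive
mass to every open interval in $(0,\infty)$. Let $0<\varrho<1$, $m\ge1$, $A>0$,
and put $\alpha=\LPFA_m(T_\varrho(A))$. Then $0<\alpha<1$, and $T_\varrho(A)$
solves \eqref{problem} if and only if $A\le1$.
\end{theorem}

If $A\le1$, then $\alpha\ge\Pb_\infty(q\Lambda_1\ge1)$. Hence $T_\varrho$ is
strictly suboptimal at every smaller level $\alpha$, including all the settings
simulated in \cite{TBKN}. In those settings, however, $1-\beta<10^{-4}$, so the
correction to the multiplier is very small. What fails is exact optimality, and
we draw no conclusion against the practical use of $T_\varrho$.

Under an ARL constraint the multiplier $q$ is the right one. This is the case of
Poor's theorem \cite[Theorem~2.1]{Poor} invoked in \cite{TBKN}, and it follows
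from the same lemma as Theorem~\ref{th:main}.

\begin{theorem}[Poor]\label{th:arl}
For any $f$, $g$, and $A>0$ with $\gamma=\Eb_\infty T_\varrho(A)<\infty$, the
rule $T_\varrho(A)$ maximizes $\PD$ over
$\class_\gamma=\{T:\Eb_\infty T\ge\gamma\}$.
\end{theorem}

\begin{remark}
The gap in \cite{TBKN} lies in passing from $\class_\gamma$ to
$\class(m,\alpha)$. Lemma~1 there gives
$\class(m,\alpha)\subset\class_\gamma$ for a certain $\gamma=\gamma(m,\alpha)$.
To transfer optimality, the optimizer of the larger class must lie in the
smaller one. The proof arranges this by requiring a single threshold to satisfy
both $\LPFA_m(T_\varrho)=\alpha$ and $\Eb_\infty T_\varrho=\gamma(m,\alpha)$.
These two equations need not be compatible.
\end{remark}

\section{Conclusion}\label{sec:concl}

Under a local false alarm constraint, the worst-case probability of detection in
a geometric window is maximized by a CUSUM rule with multiplier
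$(1-\varrho)(1-\alpha)^{1/m}$. The multiplier $1-\varrho$ is optimal under an
ARL constraint, but in general not under the local one. All three facts come
from one supermartingale inequality, built from the integral of the rule's own
delay function.

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

Throughout, $\Pb=\Pb_\infty$, $\Eb=\Eb_\infty$, $\Lambda=\Lambda_1$, $c=\beta q$,
and $\hat w=\max\{1,w\}$. Thus one step of \eqref{W} takes $w$ to
$c\hat w\Lambda$. Integrals $\int_a^b$ are signed.

Conditioning on the next observation in \eqref{delay} shows that every procedure
$T$ satisfies
\begin{equation}\label{rstep}
r_n=1+q\,\Eb_n[r_{n+1}\mid\Fc_n]\ \ge\ 1+q\,\Eb[\Lambda_{n+1}r_{n+1}\mid\Fc_n]
\quad\text{on }\{T>n\}.
\end{equation}
The inequality merely discards the event $\{g(Y_{n+1})=0\}$.

Fix any $\beta\in(0,1]$ and $B>0$. Let
\[
R(w)=\Eb_0\Big[\sum_{k\ge0}q^k\Ind{\tau_B>k}\,\Big|\,W_0=w\Big],\qquad w\ge0,
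\]
be the discounted delay of $\tau_B$ when the statistic starts at $w$. Then
$1\le R\le1/\varrho$, and $R$ is constant on $[0,1]$. It is nonincreasing,
because a higher start can only raise the path of the statistic. For $T=\tau_B$
we have $r_n=R(W_n)\le R(0)=r_0$ on $\{T>n\}$, so that
\[
J(\tau_B)=R(0).
\]
With $\bar R(w)=R(w)\Ind{w<B}$, the one-step equation for $R$ is
\begin{equation}\label{Rstep}
R(w)=1+q\,\Eb[\Lambda\bar R(c\hat w\Lambda)] .
\end{equation}
Nothing is discarded here, since $\tau_B$ stops when $\Lambda=\infty$. Finally,
put
\[
H(w)=\int_w^\infty\bar R(u)\,du,\qquad h(w)=H(w)+w\bar R(w).
\]
Both functions are bounded and vanish on $[B,\infty)$, and $H(w)\ge(B-w)^+$.

We need two lemmas. The first compares an arbitrary procedure with $\tau_B$.

\begin{lemma}\label{lem:key}
There is a constant $\kappa$ with the following two properties. First,
\begin{equation}\label{eigen}
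\beta^{-1}\Eb h(c\hat w\Lambda)=h(w)-\kappa,\qquad 0\le w<B .
\end{equation}
Second, if $J(T)\le R(0)-\varepsilon$ with $0\le\varepsilon\le1$, then
\[
U_n=H(W_n)+W_n(r_n+\varepsilon)
\]
satisfies $U_0=H(0)$, $U_n\ge\varepsilon B$, and
\begin{equation}\label{super}
\beta^{-1}\Eb[U_{n+1}\mid\Fc_n]\le U_n-\kappa-(W_n-B)^+
\quad\text{on }\{T>n\}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Integrate \eqref{Rstep} from $1$ to $\hat w$. By Fubini's theorem,
\[
\int_1^{\hat w}(R(u)-1)\,du
=q\,\Eb\int_1^{\hat w}\Lambda\bar R(cu\Lambda)\,du
=\beta^{-1}\Eb[H(c\Lambda)-H(c\hat w\Lambda)].
\]
Set $\kappa=1+\int_1^BR-\beta^{-1}\Eb H(c\Lambda)$. Since $R=R(0)$ on $[0,1]$,
we obtain for all $w\ge0$
\begin{equation}\label{key}
\beta^{-1}\Eb H(c\hat w\Lambda)=\hat w+\int_{\hat w}^BR-\kappa
=\hat w+\int_w^BR-(\hat w-w)R(0)-\kappa .
\end{equation}

By \eqref{Rstep},
$\beta^{-1}\Eb[c\hat w\Lambda\,\bar R(c\hat w\Lambda)]=\hat w(R(w)-1)$. Adding
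this to \eqref{key} and using $(\hat w-w)R(0)=(\hat w-w)R(w)$ gives
\eqref{eigen}.

Now work on $\{T>n\}$ and write $w=W_n$. By \eqref{rstep} and
$q\,\Eb\Lambda\le1$,
\[
\beta^{-1}\Eb[W_{n+1}(r_{n+1}+\varepsilon)\mid\Fc_n]
\le\hat w(r_n+\varepsilon-1).
\]
Adding this to \eqref{key} and using $r_n+\varepsilon\le R(0)$ gives
\[
\beta^{-1}\Eb[U_{n+1}\mid\Fc_n]\le\int_w^BR+w(r_n+\varepsilon)-\kappa .
\]
As $R\ge1$, we have $\int_w^BR\le H(w)-(w-B)^+$, and \eqref{super} follows.
Finally, $U_0=H(0)$ because $W_0=0$, and
$U_n\ge(B-W_n)^++\varepsilon W_n\ge\varepsilon B$.
\end{IEEEproof}

The second lemma supplies the thresholds and a quasi-stationary law.

\begin{lemma}\label{lem:qsd}
Under the assumptions of Theorem~\ref{th:main}, the thresholds \eqref{Bn} exist
and $B_n\uparrow B\in(0,\infty)$. There is a probability distribution $F$ on
$[0,B)$ such that
\begin{equation}\label{qsd}
\int\Eb u(c\hat w\Lambda)\,dF(w)=\beta\int u\,dF
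\end{equation}
for every bounded measurable $u$ vanishing on $[B,\infty)$.
\end{lemma}

\begin{IEEEproof}
For a distribution function $G$ on $[0,\infty)$, let $KG$ be the distribution
function after one step:
\[
KG(x)=\int\Pb(c\hat w\Lambda\le x)\,dG(w)
=\Eb\big[G\big(x/(c\Lambda)\big);\,c\Lambda\le x\big].
\]
By the first expression, $KG$ is continuous and $KG(0)=0$. So $KG(x)=\beta$ has
a smallest root, which is positive. By the second, $K$ preserves pointwise
inequalities and pointwise limits.

Let $F_n(x)=\Pb(W_n\le x\mid T^*>n)$. Then $B_n$ is the smallest root of
$KF_{n-1}(x)=\beta$, and
\[
F_0\equiv1,\qquad F_n=\min\{1,KF_{n-1}/\beta\}.
\]
Since $F_1\le F_0$, induction shows that $F_n$ decreases to a limit $F$. Such a
limit is nondecreasing and right-continuous. Since $F_n\ge KF_{n-1}$, the means
$\mu_n$ of $F_n$ satisfy $\mu_n\le c(1+\mu_{n-1})$, so $\mu_n\le c/(1-c)$. By
Markov's inequality, $F$ is a proper distribution function. Passing to the
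limit,
\begin{equation}\label{fixed}
F=\min\{1,KF/\beta\}.
\end{equation}

Let $B$ be the smallest root of $KF(x)=\beta$. As $KF_n\downarrow KF$, the $B_n$
increase to some $B'\le B$. Also $KF(B')=\lim KF_n(B')\ge\beta$, so $B'=B$.
Equation \eqref{fixed} says that the law $KF$ restricted to $[0,B)$ is $\beta F$,
which is \eqref{qsd}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Take $B$ and $F$ from Lemma~\ref{lem:qsd}. By \eqref{Bn},
$\Pb(T^*>n)=\beta^n$, so $\LPFA_m(T^*)=1-\beta^m=\alpha$. Since $B_n\le B$, we
have $T^*\le\tau_B$ on every path, and hence $J(T^*)\le J(\tau_B)=R(0)$. By
\eqref{PDJ}, it remains to show that $J(T)\ge R(0)$ for all
$T\in\class(m,\alpha)$.

Integrating \eqref{eigen} against $F$ and applying \eqref{qsd} gives $\kappa=0$.
Suppose that $J(T)\le R(0)-\varepsilon$ for some $\varepsilon\in(0,1]$. By
\eqref{super}, $\beta^{-(T\wedge n)}U_{T\wedge n}$ is a supermartingale, so
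\[
\varepsilon B\,\Eb\beta^{-(T\wedge n)}\le H(0)\quad\text{for all }n .
\]
Thus $\Eb\beta^{-T}<\infty$, and
$\beta^{-n}\Pb(T>n)\le\Eb[\beta^{-T};T>n]\to0$. By \eqref{tail},
$T\notin\class(m,\alpha)$.
\end{IEEEproof}

This completes the solution of \eqref{problem}. The remaining proofs concern the
supplementary statements.

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
For $0\le w<B$, let $u_n(w)=\Pb(\tau_B>n\mid W_0=w)>0$ and $s_n=u_{n+1}/u_n$. We
claim that each $s_n$ is nonincreasing. This is clear for $s_0=u_1$. If
$k(w,\cdot)$ is the density of $c\hat w\Lambda$, then
\[
s_{n+1}(w)=\frac{\int_0^Bs_n(x)u_n(x)k(w,x)\,dx}{\int_0^Bu_n(x)k(w,x)\,dx}.
\]
By log-concavity, $k(w',x)/k(w,x)$ is nondecreasing in $x$ when $w'>w$. So the
law over which $s_n$ is averaged increases stochastically with $w$, and the claim
follows by induction.

By \eqref{qsd}, $\int u_n\,dF=\beta^n$. Therefore
$\beta^{n+1}=\int s_nu_n\,dF\le s_n(0)\beta^n$. This says that
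$\Pb(\tau_B>n+1\mid\tau_B>n)\ge\beta$ for all $n$, so
$\alpha':=\LPFA_m(\tau_B)\le\alpha$.

Conversely, $h\ge B$ on $[0,B)$. Iterating \eqref{eigen} with $\kappa=0$ gives
\[
B(1-\alpha')^j\le B\,\Pb(\tau_B>jm)\le\Eb[h(W_{jm});\tau_B>jm]
=(1-\alpha)^jh(0)
\]
for all $j$. Hence $\alpha'=\alpha$, and $\tau_B$ is optimal by
Theorem~\ref{th:main}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:false}]
Write $T=T_\varrho(A)$. Then $\alpha\ge\Pb(T=1)>0$. No alarm occurs at a step
with $q\Lambda_n<\min\{1,A\}$, so $\alpha<1$. Let $\beta$, $W_n$, $B$, and $T^*$
be as in Theorem~\ref{th:main} for this $\alpha$.

Let $A\le1$. Then $T$ is the first $n$ with $q\Lambda_n\ge A$, so
$\Pb(q\Lambda<A)=\beta$. Induction in \eqref{Bn} gives $B_n=\beta A<1$ for all
$n$. Hence $T=T^*$, which is optimal.

Now let $A>1$, and suppose that $T$ is optimal, so that $J(T)=R(0)$. The
quantity
\[
e_n=\Eb[(B-W_n)^+;T=n]+\Eb[(W_n-B)^+;T>n]
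\]
measures how far $T$ disagrees at time $n$ with the test $W_n\ge B$. Apply
\eqref{super} with $\varepsilon=\kappa=0$, and use $U_{n+1}\ge(B-W_{n+1})^+$ on
$\{T=n+1\}$. For $x_n=\beta^{-n}\Eb[U_n;T>n]\ge0$ this gives
\[
x_n-x_{n+1}\ge\beta^{-n}\Eb[(W_n-B)^+;T>n]
+\beta^{-n-1}\Eb[(B-W_{n+1})^+;T=n+1].
\]
Summing, $\sum_n\beta^{-n}e_n\le H(0)$. This contradicts \eqref{tail} once we
show that
\begin{equation}\label{loss}
e_{n+3}\ge\delta\,\Pb(T>n)\quad\text{for some }\delta>0\text{ and all }n.
\end{equation}

Put $X_i=q\Lambda_{n+i}$ for $i=1,2,3$. On $\{T>n\}$ we have $W_n\le V_n<A$. If
$X_1<1/A$, both statistics are below $1$ at time $n+1$. If also $X_2<A$, then
$T>n+2$ and
\[
V_{n+3}=\frac{AX_3}{a(X_2)},\quad W_{n+3}=\frac{BX_3}{b(X_2)},
\qquad\text{where }
a(x)=\frac{A}{\max\{1,x\}},\quad b(x)=\frac{B}{\beta\max\{1,\beta x\}}.
\]
Let $D$ be the event that $X_1<1/A$, $X_2<A$, and $X_3$ lies strictly between
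$a(X_2)$ and $b(X_2)$. On the interval $(1,\min\{A,1/\beta\})$, the function $a$
is strictly decreasing and $b$ is constant. So $D$ corresponds to a nonempty open
subset of $(0,\infty)^3$, and $\Pb(D)>0$.

On $D\cap\{T>n\}$, either $T=n+3$ and $W_{n+3}<B$, or $T>n+3$ and $W_{n+3}>B$.
As $(X_1,X_2,X_3)$ is independent of $\Fc_n$, \eqref{loss} holds with
$\delta=B\,\Eb\big[|X_3/b(X_2)-1|;D\big]>0$, which does not depend on $n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:arl}]
Use Lemma~\ref{lem:key} with $\beta=1$ and $B=A$, so that
$\tau_B=T_\varrho(A)$. By \eqref{eigen},
$h(W_{\tau_B\wedge n})+\kappa(\tau_B\wedge n)$ is a martingale. Since $h$ is
bounded and $h(W_{\tau_B})=0$, we get $\kappa\gamma=h(0)=H(0)>0$.

If $J(T)\le R(0)-\varepsilon$ for some $\varepsilon\in(0,1]$, then
$U_{T\wedge n}+\kappa(T\wedge n)$ is a supermartingale by \eqref{super}. Hence
$\kappa\,\Eb T\le H(0)-\varepsilon B<\kappa\gamma$, and
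$T\notin\class_\gamma$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{TBKN} A.~G. Tartakovsky, N.~R. Berenkov, A.~E. Kolessa, and I.~V.
Nikiforov, ``Optimal sequential detection of signals with unknown appearance and
disappearance points in time,'' arXiv:2102.01310, 2021. Statements and numbering
refer to the arXiv version.

\bibitem{Mou86} G.~V. Moustakides, ``Optimal stopping times for detecting changes
in distributions,'' \emph{Ann. Statist.}, vol.~14, pp.~1379--1387, 1986.

\bibitem{Lorden} G.~Lorden, ``Procedures for reacting to a change in
distribution,'' \emph{Ann. Math. Statist.}, vol.~42, pp.~1897--1908, 1971.

\bibitem{Ritov} Y.~Ritov, ``Decision theoretic optimality of the CUSUM
procedure,'' \emph{Ann. Statist.}, vol.~18, pp.~1464--1469, 1990.

\bibitem{Poor} H.~V. Poor, ``Quickest detection with exponential penalty for
delay,'' \emph{Ann. Statist.}, vol.~26, pp.~2179--2205, 1998.

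\bibitem{Mou14} G.~V. Moustakides, ``Multiple optimality properties of the
Shewhart test,'' \emph{Sequential Anal.}, vol.~33, pp.~318--344, 2014.

\bibitem{TH} A.~Tajer and J.~Heydari, ``Probability-maximizing change detection:
Finite-window optimality,'' arXiv:2609.02570, 2026.

\bibitem{SST} G.~Sokolov, V.~S. Spivak, and A.~G. Tartakovsky, ``Detecting an
intermittent change of unknown duration,'' arXiv:2210.17342, 2022.

\bibitem{MCWD} T.~M. Margavio, M.~D. Conerly, W.~H. Woodall, and L.~G. Drake,
``Alarm rates for quality control charts,'' \emph{Statist. Probab. Lett.},
vol.~24, pp.~219--224, 1995.

\bibitem{Pollak} M.~Pollak, ``Optimal detection of a change in distribution,''
\emph{Ann. Statist.}, vol.~13, pp.~206--227, 1985.

\bibitem{DR} R.~Durrett and D.~Remenik, ``Brunet--Derrida particle systems, free
boundary problems and Wiener--Hopf equations,'' \emph{Ann. Probab.}, vol.~39,
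pp.~2043--2078, 2011.

\bibitem{Karlin} S.~Karlin, ``Total positivity, absorption probabilities and
applications,'' \emph{Trans. Amer. Math. Soc.}, vol.~111, pp.~33--107, 1964.

\bibitem{SS} S.~E. Spear and S.~Srivastava, ``On repeated moral hazard with
discounting,'' \emph{Rev. Econ. Stud.}, vol.~54, pp.~599--617, 1987.

\bibitem{Myerson} R.~B. Myerson, ``Optimal auction design,'' \emph{Math. Oper.
Res.}, vol.~6, pp.~58--73, 1981.

\end{thebibliography}

\end{document}
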